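# Boolean Quadric Facets of the Quadratic Linear Ordering Polytope: Forests, Clique Inequalities, and a Sharp Matching Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which facets of the Boolean quadric polytope remain facets of the quadratic linear ordering polytope, a question that Mallach settled for the odd-cycle inequalities. If the element pairs occurring in a facet form a forest, we show that it remains a facet, with the possible exception of the linearization and triangle inequalities. Among graphs with at least four edges, only forests have this property. For supports that may contain cycles, we consider the clique inequalities $(X-k)(X-k-1)\ge0$, where $X$ is a sum of ordering variables on $m$ distinct pairs and $1\le k\le m-2$. With $c=2k+1-m$, such an inequality defines a facet whenever $\max\{8-|c|,\,4+|c|\}$ of its pairs are disjoint, and this number is best possible for every $c$. Recognizing the facet-defining clique inequalities is NP-complete, but fixed-parameter tractable in $|c|$. A weighted variant yields at least $n^{(1/2-o(1))n^2}$ facets for $n$ elements.

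## 1 Introduction

In the quadratic linear ordering problem (QLOP), the elements of $[n]=\{1,\dots,n\}$ are arranged in a row, and the profit depends on the relative order of one or two pairs of elements at a time. Let $\Pi_n$ be the set of orderings of $[n]$. For $\pi\in\Pi_n$, put $x_{ij}=1$ if $i$ precedes $j$ and $x_{ij}=0$ otherwise. The QLOP is to maximize a polynomial of degree two in these variables over $\Pi_n$. Its polytope $P^n_{\mathrm{QLO}}$ is the convex hull of the $n!$ vectors consisting of the $x_{ij}$, $i<j$, and their pairwise products.

The problem models crossing minimization [4], single-row facility layout [8] and cutwidth minimization [6]. Buchheim, Wiegele and Zheng [4] showed that $P^n_{\mathrm{QLO}}$ is a face of the Boolean quadric polytope, so every inequality known for the latter can serve as a cutting plane. It need not remain facet-defining, however. Mallach [11] determined the odd-cycle inequalities that do. They are certain triangle inequalities, and thus involve three ordering variables and at most six elements.

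In this paper, we treat inequalities with arbitrarily many variables. Our first result covers every Boolean quadric facet whose pairs form a forest. Here, the failures found in [11] turn out to be special to the smallest inequalities: every such facet other than a linearization or triangle inequality defines a facet of $P^n_{\mathrm{QLO}}$ (Theorem 1).

Our second result concerns the clique inequalities, whose three-variable members are the triangle inequalities. We allow arbitrary supports and determine the exact matching number that guarantees a facet (Theorem 2). For the direct analogues of the triangle inequalities, which have offset $c=0$, eight disjoint pairs suffice and seven do not. We do not list the exceptions below the threshold, but we show that they can be recognized in polynomial time for each fixed offset. For unrestricted offsets, the recognition problem is NP-complete (Theorem 4).

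Sect. 2 fixes the notation and recalls earlier work. Forests are treated in Sect. 3, clique inequalities in Sect. 4, and their recognition in Sect. 5. Sect. 6 deals with larger coefficients, and Sect. 7 concludes.

## 2 Preliminaries and Known Results

We use the variables $s_{ij}=2x_{ij}-1\in\{\pm1\}$, for which $s_{ji}=-s_{ij}$. A function on $\Pi_n$ is *quadratic* if it is given by a polynomial of degree at most two in these variables. The quadratic functions are precisely the affine functions on $P^n_{\mathrm{QLO}}$, restricted to its vertices. As in [3], we write a valid inequality as $f\ge0$ with $f$ quadratic. An ordering is *tight* if $f$ vanishes on it, and $Z$ denotes the set of tight orderings. If $f\neq0$ and $Z\ne\emptyset$, then $f\ge0$ defines a facet if and only if every quadratic function vanishing on $Z$ is a multiple of $f$.

For a graph $H$ on $[n]$, let $\mathrm{BQP}(H)$ be the Boolean quadric polytope with one binary variable for each *edge* of $H$ and with all products of these variables. We identify its vertices with the orientations $z\in\{\pm1\}^{E(H)}$ of $H$. The same facet criterion applies to it. An orientation is induced by an ordering if and only if it is acyclic. Up to scaling, the slacks of the *linearization* and *triangle inequalities* are the indicator functions of the sets

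$$\{\pm z_e=\pm z_{e'}=1\}\qquad\text{and}\qquad\{\pm z_e=\pm z_{e'}=\pm z_{e''}\},$$

respectively, for distinct edges and a fixed choice of signs. We call these two kinds of inequalities *elementary*. With two or three variables there are no other facets [12].

Let $D$ be an oriented graph on $[n]$, that is, a digraph without loops and without parallel or opposite arcs. Let $m$ be its number of arcs and put $x(D)=\sum_{(i,j)\in D}x_{ij}$. For an integer $k$ with $1\le k\le m-2$, the associated *clique inequality* is

$$(x(D)-k)(x(D)-k-1)\ge0. \tag{1}$$

As the arcs may point either way, this family comprises Padberg's clique, cut and generalized cut inequalities [12]. We call $c=2k+1-m$ the *offset* of (1). With $L=\sum_{(i,j)\in D}s_{ij}$, inequality (1) is equivalent to

$$f:=(L-c)^2-1\ge0. \tag{2}$$

Reversing all arcs and negating $c$ gives the same inequality, so we may assume $c\ge0$.

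Padberg [12] proved that (1) defines a facet of $\mathrm{BQP}(H)$ for every $H$ containing the edges of $D$. We mostly use his theorem in the following form.

> **(P)** Let $t$ be an integer with $t+N$ odd and $|t|\le N-3$. Every quadratic function on $\{\pm1\}^N$ that vanishes whenever $z_1+\dots+z_N=t\pm1$ is a multiple of $(z_1+\dots+z_N-t)^2-1$.

The triangle inequalities are the case $m=3$, $k=1$ of (1). In our terms, Mallach's classification [11, Theorems 6–9] says that such an inequality defines a facet of $P^n_{\mathrm{QLO}}$ if and only if $D$ is a union of vertex-disjoint directed paths, and that no longer odd-cycle inequality defines one. DeVries [5] described the polytope completely for $n\le4$ and proved that its facets persist when elements are added (see the account in [11]). Her results cover the linearization inequalities.

Inequalities of the shape (1) have also been used to obtain facets of other polytopes of permutations, by Jünger and Kaibel [9] and Aurora and Mehta [2] for quadratic assignment. Amaral and Letchford [1] used the related hypermetric inequalities for single-row layout.

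Our proofs compare orderings that differ by a swap of consecutive elements, a standard device for the linear ordering polytope [7]. If $a$ and $b$ are consecutive in an ordering, let $\partial_{ab}g$ be half the difference between the values of $g$ with $a$ before $b$ and with $b$ before $a$. This is a function on the orderings of the set obtained by identifying $a$ and $b$. For quadratic $g$, it has the form

$$\partial_{ab}g=[ab]+\sum_{u}[ab|u]\,s_{au}+\sum_{\{u,v\}}[ab|uv]\,s_{uv}, \tag{3}$$

where $u,v\notin\{a,b\}$. In a multilinear polynomial representing $g$, the number $[ab]$ is the coefficient of $s_{ab}$, the number $[ab|uv]$ is that of $s_{ab}s_{uv}$, and $[ab|u]$ is the sum of the coefficients of $s_{ab}s_{au}$ and $s_{ab}s_{bu}$. Each coefficient in (3) can be isolated by swaps, so these *brackets* depend only on the function $g$. We add $g$ as a subscript when needed.

**Lemma 1.** *Let $g$ be quadratic.*

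(a) *For distinct $a,b,u$, we have $[ab|u]+[bu|a]+[ua|b]=0$.*

(b) *Let $H$ be a forest, possibly without edges. If $\partial_{ab}g=0$ for every non-edge $ab$ of $H$, then $g$ is a polynomial of degree at most two in the variables of the edges of $H$.*

*Proof.* Write the products that involve exactly the elements $a,b,u$ as

$$\alpha\, s_{ab}s_{au}+\beta\, s_{ba}s_{bu}+\gamma\, s_{ua}s_{ub}. \tag{4}$$

The three brackets in (a) are $\alpha-\beta$, $\beta-\gamma$ and $\gamma-\alpha$, so they sum to zero.

In (b), all coefficients of (3) vanish for non-edges $ab$. Hence the linear terms and the products of disjoint pairs involve only edges of $H$. Every triple contains a non-edge, say $ab$, and then $\alpha=\beta$. The three monomials in (4) sum to $1$ on every ordering, so (4) equals $\alpha+(\gamma-\alpha)s_{ua}s_{ub}$. If $ua$ or $ub$ is a non-edge as well, then $\gamma=\alpha$. ∎

## 3 Facets Supported on Forests

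We first isolate the property that distinguishes the elementary facets from all others.

**Lemma 2.** *Let $f\ge0$ define a non-elementary facet of $\mathrm{BQP}(H)$, and let $Z_0$ be its set of tight orientations. Let $e\ne e'$ be edges, $\varepsilon\in\{\pm1\}$, and $\ell$ an affine function of $z$. If $(z_e+\varepsilon z_{e'})\,\ell$ vanishes on $Z_0$, then it vanishes on all orientations.*

*Proof.* Otherwise, $f$ is a multiple of this product. Put $p=(z_e+\varepsilon z_{e'})/2$. Since $pz_e=\varepsilon pz_{e'}=p^2$, we can write

$$f=\alpha p^2+\sum_d\beta_d\,p\,z_d,$$

where $d$ ranges over the other edges and an additional index $0$ with $z_0=1$. Non-negativity of $f$ gives $\alpha\ge\sum_d|\beta_d|$. Hence $f$ is a non-negative combination of the functions $p^2\pm pz_d$, each of which is the slack of an elementary inequality. One that occurs with positive coefficient vanishes on $Z_0$ and is therefore a multiple of $f$, a contradiction. ∎

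**Theorem 1.** *Let $H$ be a graph on $[n]$ with at least four edges. All non-elementary facet-defining inequalities of $\mathrm{BQP}(H)$ define facets of $P^n_{\mathrm{QLO}}$ if and only if $H$ is a forest.*

*Proof.* Let $H$ be a forest, let $f$ and $Z_0$ be as in Lemma 2, and let $g$ be a quadratic function vanishing on $Z$. Fix a non-edge $ab$. We show that $\partial_{ab}g=0$.

We will identify vertices of $H$ while keeping all edges, including parallel ones. For two edges $e,e'$ with a common vertex $v$ in the resulting multigraph, there is a form $z_e\pm z_{e'}$ that is non-zero exactly when both edges leave $v$ or both enter $v$. Call it a *corner form*. Where it is non-zero, no cycle through $e$ and $e'$ is directed.

Let $H'$ arise from $H$ by identifying $a$ and $b$. Let $u,v$ be non-adjacent vertices of $H'$, one of which may be the identified vertex, and let $H''$ arise by identifying these as well. Then $H''$ has no loops, and its cycle space has dimension at most two. We claim that some $z\in Z_0$ orients $H''$ acyclically. This is clear if $H''$ has no cycle. Otherwise, there are two cases.

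- $H''$ has one cycle, or two edge-disjoint cycles and no others. Take one corner form from each cycle.
- $H''$ has three cycles, formed by three internally disjoint paths with common ends. Let $e,e',e''$ be the first edges of these paths at one end, and take the corner forms of $e,e'$ and of $e,e''$ at that end.

In both cases, the product of the chosen forms is not identically zero, and it is non-zero only at acyclic orientations of $H''$. Lemma 2 proves the claim.

Take a topological ordering of this orientation of $H''$. Undoing the two identifications, each in both possible orders, gives four orderings of $[n]$. All of them induce $z$ on $H$, so all are tight. Hence the coefficient of $s_{uv}$ in $\partial_{ab}g$ is zero.

Thus $\partial_{ab}g=\ell(z)$ for an affine function $\ell$ of the edge variables of $H$. Moreover, $\ell$ vanishes at each $z\in Z_0$ that orients $H'$ acyclically.

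If $H'$ has no cycle, then $\ell$ vanishes on $Z_0$, and Lemma 2, applied with both signs, gives $\ell=0$. Otherwise, $H'$ has exactly one cycle. For each corner form $p$ of this cycle, $p\ell$ vanishes on $Z_0$, and hence everywhere. At every orientation induced by an ordering of the vertices of $H'$, one of these corner forms is non-zero, so $\ell$ vanishes there. In both cases, $\partial_{ab}g=0$.

By Lemma 1(b), $g$ is a quadratic function of the edge variables of $H$. Since every orientation of a forest is induced by an ordering, this function vanishes on $Z_0$ and is a multiple of $f$. For the same reason, $f$ is non-zero on $\Pi_n$ and $Z\neq\emptyset$. So $f\ge0$ defines a facet of $P^n_{\mathrm{QLO}}$.

For the converse, suppose first that $H$ contains a cycle of length $m\ge4$. Let $D$ be obtained from a cyclic orientation of it by reversing one arc, and consider (1) with $k=m-2$. Exactly $m+\binom m2$ orientations of the cycle are tight, and one of them is cyclic. The quadratic functions on $\{\pm1\}^m$ form a space of dimension $1+m+\binom m2$, so those vanishing on the acyclic tight orientations form a space of dimension at least two. A non-zero quadratic function on $\{\pm1\}^m$ is non-zero at $2^{m-2}\ge4$ or more points, and only two orientations are cyclic. Hence this space keeps its dimension on $\Pi_n$, and (1) is not facet-defining.

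Finally, suppose that $H$ contains a triangle. Let $D$ consist of its arcs $(a,b),(b,u),(a,u)$ and any fourth edge, oriented arbitrarily, and take $k=2$. The non-zero function $x_{ub}x_{ba}$ vanishes on $Z$. It is not a multiple of $f$, since it also vanishes at a topological ordering of $D$, where $f>0$. ∎

Together with the results of [5, 11] on elementary inequalities, Theorem 1 decides the status of every Boolean quadric facet supported on a forest. For example, no triangle inequality on a star defines a facet of $P^n_{\mathrm{QLO}}$, whereas every clique inequality on a star with four or more arcs does.

## 4 Clique Inequalities with Arbitrary Support

We now allow cycles in $D$. The idea is to keep the ends of some disjoint arcs consecutive and to use their directions to adjust the value of $L$.

With a view to Sect. 6, we set this up for integer weights $w_{ij}=-w_{ji}$ with $|w_{ij}|\le W$. Let $L=\sum_{i<j}w_{ij}s_{ij}$, let $c$ be an integer such that $L-c$ is odd, and define $f$ by (2). For clique inequalities, $W=1$, and $w_{ij}=1$ exactly when $(i,j)\in D$. Let $M$ be a matching of arcs of weight one.

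A *test* is either two disjoint pairs $ab$ and $uv$, or a triple $\{a,b,u\}$ with a distinguished pair $ab$. The arcs of $M$ that avoid the elements of the test are its *switches*, and $r$ denotes their number. Partition $[n]$ into *blocks*: the two pairs or the triple, the switches, and singletons. For an ordering of the blocks, let $K$ be the sum of $w_{ij}$ over all $i,j$ such that the block of $i$ precedes that of $j$.

The *cube* of a block ordering consists of the $2^{r+2}$ orderings obtained by arranging each two-element block in either order, and the triple as $abu$, $bau$, $uab$ or $uba$. Its coordinates are $z_e=s_e$ for the switches $e$, together with $z_1=s_{ab}$ and with $z_2=s_{uv}$ or $z_2=s_{au}=s_{bu}$, respectively. On the cube,

$$L=K+w_1z_1+w_2z_2+\sum_e z_e, \tag{5}$$

where $w_1=w_{ab}$, and $w_2=w_{uv}$ or $w_2=w_{au}+w_{bu}$. In particular,

$$K-c+w_1+w_2+r\ \text{ is odd}. \tag{6}$$

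A quadratic function on $\Pi_n$ restricts to a quadratic function on the cube. The coefficient of $z_1z_2$ in the restriction is $[ab|uv]$ or $[ab|u]$, and that of $z_ez_{e'}$ is $[e|e']$.

**Lemma 3.** *Fix a test and let $0\le t\le\max K$. Some block ordering satisfies $|K-t|\le4W$ if the test consists of two pairs, and $|K-t|\le6W$ if it is a triple. The value $t=0$ is always allowed.*

*Proof.* Reversing a block ordering negates $K$. Pass from a maximizing ordering to its reverse by swaps of consecutive blocks. Each swap changes $K$ by twice the total weight between the two blocks, hence by at most $8W$ or $12W$, respectively. Some swap leads from a value at least $t$ to a value at most $t$. ∎

For the rest of this section, $W=1$.

**Lemma 4.** *Let $\zeta\in\{\pm1\}$. If a cube satisfies $|K-c+w_2\zeta|+|w_1|\le r+2$, then it contains two tight orderings with $z_2=\zeta$ that differ only in $z_1$.*

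*Proof.* By (6), the left-hand side is at most $r+1$. We can therefore choose the switches so that $K-c+w_2\zeta+\sum_e z_e$ equals $0$ if $|w_1|=1$, and $\pm1$ if $w_1=0$. ∎

Call a cube *good* if $|K-c|+|w_1|+|w_2|\le r+2$. Lemma 4 then applies to both values of $\zeta$.

**Lemma 5.** *Suppose that $|M|\ge6$ and that every test of two pairs has a cube with $|K-c|\le r$. Then $f\ne0$ and $Z\ne\emptyset$. For each quadratic $g$ vanishing on $Z$, there is a number $\lambda$ such that $h=g-\lambda f$ has the following properties.*

(a) *All brackets $[ab|uv]_h$ vanish.*

(b) *If a triple test has a good cube, with respect to any matching in $D$, then $[ab|u]_h=0$.*

(c) *If all brackets $[ab|u]_h$ vanish, then $h=0$.*

*Proof.* We have $[e|e']_f=2$ for disjoint arcs $e,e'$, so $f\ne0$. The assumed cubes are good, so $Z\neq\emptyset$.

(a) Take a test of two pairs and its assumed cube. Suppose that one pair is not an edge of $D$, say $w_1=0$. By (6), we can choose the switches so that $K-c+\sum_ez_e$ equals $0$ if $|w_2|=1$, and $\pm1$ if $w_2=0$. All four choices of $(z_1,z_2)$ are then tight, so $[ab|uv]_g=[ab|uv]_f=0$.

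Otherwise, name the elements so that $w_1=w_2=1$. By (6), $|K-c|\le r-1$, so (P) applies with $N=r+2$. Thus $g$ is a multiple of $f$ on the cube, and $[e|e']_g$ has a common value for all pairs of arcs among the two test arcs and the switches.

Taking two arcs of $M$ as the test shows that this value is the same, say $2\lambda$, for all pairs of arcs in $M$. Any other test has at least two switches. Therefore $[e|e']_g=2\lambda=\lambda[e|e']_f$ for all disjoint arcs $e,e'$ of $D$.

(b) By (a) and (3),

$$\partial_{ab}h=[ab]_h+\sum_v[ab|v]_h\,s_{av}. \tag{7}$$

On the cube, this is a constant plus $[ab|u]_h\,z_2$. By Lemma 4, it vanishes for both values of $z_2$.

(c) Now each $\partial_{ab}h$ is constant. Lemma 4, applied to the assumed cube of a test of two pairs that includes $ab$, shows that the constant is zero. By Lemma 1(b), $h$ is constant, and it vanishes on $Z$. ∎

We can now prove the main result on clique inequalities. Put

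$$\nu^*(c)=\max\{8-|c|,\ 4+|c|\}.$$

**Theorem 2.** *A clique inequality (1) with offset $c$ defines a facet of $P^n_{\mathrm{QLO}}$ whenever $D$ has $\nu^*(c)$ pairwise disjoint arcs. For every integer $c$, there are clique inequalities with offset $c$ and matching number $\nu^*(c)-1$ that do not define facets.*

*Proof.* Assume $c\ge0$, put $\rho=\max\{c,4-c\}\ge2$, and let $M$ be a matching of size $\rho+4=\nu^*(c)$. Note that

$$|K-c|\le\rho\ \text{ if } 0\le K\le4,\qquad |K-c|\le\rho-1\ \text{ if } K\in\{1,2\}. \tag{8}$$

A test of two pairs has $r\ge\rho$. By Lemma 3, followed by a reversal if necessary, it has a block ordering with $0\le K\le4$. So Lemma 5 applies. Let $g$ vanish on $Z$ and let $h$ be as in that lemma. It remains to show that all brackets $[ab|u]_h$ vanish.

Fix a triple $X$ and let $r\ge\rho+1$ be its number of switches. Its block orderings do not depend on the distinguished pair. For any choice of that pair, $\beta:=|w_1|+|w_2|\le3$. If some block ordering has $|K|\le4$, then by (8) it or its reverse has a good cube. Assume therefore that $|K|\ge5$ for all block orderings.

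Then some swap of consecutive blocks changes the sign of $K$. The weight between these blocks is at least five in absolute value, so they are $X$ and a switch $(i,j)$. Put

$$p=\sum_{v\in X}w_{iv},\qquad q=\sum_{v\in X}w_{jv}.$$

The values of $K$ on the two sides of the swap are $\mu\pm(p+q)$ for some integer $\mu$ with $|p+q|\ge5+|\mu|$. Since $|p|,|q|\le3$, either $p=q$ and $|\mu|\le1$, or $|p-q|=1$ and $\mu=0$.

Now delete $(i,j)$ from the matching. Arrange the two swapped blocks as $i,X,j$ or as $j,X,i$, leaving all other blocks in place. This gives two *split* block orderings, with $r-1$ switches and with

$$K=\mu\pm(p-q+1).$$

Both values have absolute value at most two. If one is non-zero, we may reverse it if necessary to obtain $K\in\{1,2\}$. The resulting cube is good, because (8) gives $|K-c|+\beta\le\rho+2\le(r-1)+2$.

Otherwise, $\mu=0$ and $|p+q|=5$. We then have two split orderings with $K=0$, and one of the two unsplit orderings has $K=5$. The cubes with $K=0$ are good unless $c+\beta\ge r+2$. As $r\ge\rho+1\ge c+1$, this forces $\beta=3$, $r=c+1$ and $c=\rho\ge2$. In that case, the cube with $K=5$ is good unless $|5-c|\ge c+1$, which forces $c=2$.

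We have thus found a good cube except possibly when $c=2$, $r=3$, $\beta=3$, and $X$ has the three block orderings just described. In particular, by Lemma 5(b),

$$[ab|u]_h=0\quad\text{whenever two of } a,b,u \text{ are non-adjacent in } D, \tag{9}$$

since $\beta\le2$ for such a triple.

Consider an exceptional triple $X$. Since $|p+q|=5$, some $v\in\{i,j\}$ is non-adjacent to some element of $X$. Call that element $a$, and call the other two $b$ and $u$, in either order. We show that $[ab|u]_h=0$.

If $\beta\le2$ for the distinguished pair $ab$, this is already known. Otherwise, $|w_1|=1$ and $w_2\zeta=2$ for a suitable sign $\zeta$. By Lemma 4, $\partial_{ab}h$ vanishes at an ordering with $z_2=-\zeta$ in the cube with $K=5$. It also vanishes at an ordering with $z_2=\zeta$ in each of the two split cubes.

One of the split orderings arises from the ordering with $K=5$ by moving only $v$ across $X$. So (7) vanishes at two orderings for which the sets of elements preceding $ab$ differ exactly in $u$ and $v$. Hence $[ab|u]_h=\pm[ab|v]_h$, which is zero by (9). Exchanging $b$ and $u$ gives $[au|b]_h=0$, and Lemma 1(a) gives $[bu|a]_h=0$. By Lemma 5(c), $h=0$, which proves the first assertion.

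For the second, let $D_0$ consist of the arcs $(1,2)$ and $(3,4)$, two directed paths of length two from $1$ to $2$, and two such paths from $3$ to $4$. The four inner vertices are new and distinct. If $1$ precedes $2$, each path from $1$ to $2$ contributes at least $0$ to $L$, and otherwise it contributes at most $0$. The same holds for $3$ and $4$.

For $0\le c\le2$, add the arcs $(1,3),(1,4),(2,3),(2,4)$ and $3-c$ isolated arcs. Then $m=17-c$, the matching number is $7-c$, and $k=8$ gives offset $c$. If $1,2,3,4$ appear in this order, then $L\ge6-(3-c)=c+3$. If they appear in the reverse order, then $L\le-c-3$. So the indicator function of $s_{12}=s_{23}=s_{34}$ vanishes on $Z$.

For $c\ge3$, add only $c-1$ isolated arcs to $D_0$. Then $m=c+9$, the matching number is $c+3$, and $k=c+4$ gives offset $c$. If $2$ precedes $1$ and $4$ precedes $3$, then $L\le c-3$. So $x_{21}x_{43}$ vanishes on $Z$.

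In both cases, we have found a non-zero quadratic function that vanishes on $Z$ and depends only on the order of $1,2,3,4$. It is not a multiple of $f$, because $[e|e']_f=2$ for the first arcs $e,e'$ of a path from $1$ and a path from $3$. ∎

Adding further paths to $D_0$ leaves the offset, the matching number and the argument unchanged. Thus, no lower bound on the number of arcs can replace the matching condition.

For graphs of small degree, much larger offsets are possible. Let $\alpha(D)$ be the maximum of $x(D)$ over $\Pi_n$, which is the maximum size of an acyclic subgraph of $D$. Let $\Delta$ be the maximum degree of the underlying undirected graph. The next result decides all but at most $24\Delta+2$ values of $k$.

**Theorem 3.** *Inequality (1) defines a facet of $P^n_{\mathrm{QLO}}$ if*

$$m-\alpha(D)+12\Delta\ \le\ k\ <\ \alpha(D)-12\Delta.$$

*It defines the empty face if $k>\alpha(D)$ or $k<m-\alpha(D)-1$.*

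*Proof.* The second statement holds because $m-\alpha(D)\le x(D)\le\alpha(D)$.

The hypothesis of the first is equivalent to $|c|\le2\alpha(D)-m-24\Delta$, and we may assume $c\ge0$. In particular, $m\ge24\Delta$, so a greedy choice gives a matching $M$ with ten arcs.

Fix a test and an ordering with $L=2\alpha(D)-m$. Gather each block at the position of one of its elements. This moves at most twelve elements. Every arc that avoids them joins two different blocks and keeps its direction, so

$$\max K\ge2\alpha(D)-m-24\Delta\ge c.$$

By Lemma 3, every test of two pairs has a cube with $|K-c|\le4\le r$. Every triple test has $r\ge7$ and a cube with $|K-c|\le6$, which is good. Lemma 5 completes the proof. ∎

## 5 Recognizing Facet-Defining Clique Inequalities

Theorems 2 and 3 determine the complexity of extending the classification in [11] to all clique inequalities.

**Theorem 4.** *Given an oriented graph $D$ on $[n]$ and an integer $k$ with $1\le k\le m-2$, it is NP-complete to decide whether (1) defines a facet of $P^n_{\mathrm{QLO}}$. The problem can be solved in time $\varphi(|c|)\,n^{O(1)}$ for a computable function $\varphi$.*

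*Proof.* By [4], with $N=\binom n2$, the dimension of $P^n_{\mathrm{QLO}}$ is $N+\binom N2-\binom n3$. That many affinely independent tight vertices, together with one vertex that is not tight, certify a facet. So the problem is in NP.

Deciding whether $\alpha(D')\ge q$ is NP-complete, being the feedback arc set problem [10]. Subdividing arcs does not change the minimum size of a feedback arc set, so we may assume that $D'$ is an oriented graph. Let it have $m'\ge q$ arcs. Adding an isolated arc and increasing $q$ by one preserves the answer, so we may also assume $2q\ge m'+2$.

Let $\Delta$ be the maximum degree of $D'$, and let $D$ consist of $t=12\Delta+2$ disjoint copies of $D'$. Put $k=t(q-1)+1$, so that $1\le k\le m-2$. If $\alpha(D')<q$, then $k>\alpha(D)$ and the face is empty. If $\alpha(D')\ge q$, then

$$\alpha(D)-k\ge t-1>12\Delta,\qquad k-(m-\alpha(D))\ge t(2q-1-m')+1>12\Delta.$$

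By Theorem 3, the face is then a facet. This proves NP-hardness.

For the algorithm, compute a maximum matching of $D$. If it has at least $\nu^*(c)$ arcs, Theorem 2 gives the answer. Otherwise, its endpoints form a vertex cover $C$ of size $\kappa<2\nu^*(c)$.

A *placement* consists of an ordering of $C$ and, for every other element, one of the $\kappa+1$ gaps of that ordering. The value of $L$ depends only on the placement. Given the ordering of $C$, it is a constant plus one term for each other element, and that term depends only on the element's gap.

Let $\xi(\pi)$ be the vertex of $\pi$ with an entry $1$ appended. Form the matrix $G$ by summing, over all tight placements, the average of $\xi(\pi)\xi(\pi)^{\mathsf T}$ over the orderings $\pi$ with that placement. Exactly the tight orderings receive positive weight. Hence the dimension of the face is $\operatorname{rank}G-1$.

An entry of $\xi(\pi)\xi(\pi)^{\mathsf T}$ involves a set $Y$ of at most eight elements outside $C$. Its average over a placement depends only on the ordering of $C$ and the gaps of $Y$. There are at most $\kappa!\,(\kappa+1)^8$ choices for these. For each choice, the number of tight completions is the sum of two coefficients of a product of at most $n$ Laurent polynomials, one for each remaining element, with exponents in $[-\kappa,\kappa]$. So $G$ and its rank can be computed exactly within the stated time. ∎

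## 6 Inequalities with Larger Coefficients

For general integer weights, (2) is a Boros–Hammer inequality [3]. The cubes of Sect. 4 also apply to these, although we do not obtain a sharp threshold.

**Theorem 5.** *Let $w_{ij}=-w_{ji}$ be integers with $|w_{ij}|\le W$, let $L=\sum_{i<j}w_{ij}s_{ij}$, and let $c$ be an integer such that $L-c$ is odd. If there are $9W+6+|c|$ disjoint arcs of weight one, then (2) defines a facet of $P^n_{\mathrm{QLO}}$.*

*Proof.* Let $M$ consist of these arcs and let $g$ vanish on $Z$. For each test, choose the cube given by Lemma 3 with $t=0$. For all $z_1,z_2$, the quantity $|K-c+w_1z_1+w_2z_2|$ is at most $6W+|c|$ for two pairs and at most $9W+|c|$ for a triple. In both cases, it is at most $r-3$. In particular, $Z\neq\emptyset$.

For fixed $z_1,z_2$, statement (P) shows that $g=\lambda f$ on the subcube of the switches, where $2\lambda=[e|e']_g$ for any two switches $e,e'$. Any two tests have two common switches, so $\lambda$ depends neither on $z_1,z_2$ nor on the test.

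Hence $h=g-\lambda f$ vanishes on all chosen cubes, and all its brackets $[ab|uv]$ and $[ab|u]$ are zero. Each $\partial_{ab}h$ is then a constant that vanishes on a cube. By Lemma 1(b), $h$ is constant, and so $h=0$. Finally, $f\neq0$ because $[e|e']_f=2$. ∎

**Corollary 6.** *The polytope $P^n_{\mathrm{QLO}}$ has at least $n^{(1/2-o(1))n^2}$ facets.*

*Proof.* Let $n\ge32$ and $W=\lfloor(\lfloor n/2\rfloor-7)/9\rfloor$. Give weight one to the arcs of a fixed matching $M$ of size $\lfloor n/2\rfloor$. Choose the weights of all other pairs arbitrarily among the integers in $[-W,W]$, and choose $c\in\{0,1\}$ so that $L-c$ is odd. Theorem 5 applies to each choice.

We have $[e|e']_f=2$ for distinct $e,e'\in M$, and $[ab|e]_f=2w_{ab}$ for each $e\in M$ disjoint from $ab$. Thus, different weights give functions that are not proportional. This yields $(2W+1)^{\binom n2-\lfloor n/2\rfloor}$ distinct facets. ∎

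For comparison, the families listed in [11] contain $O(n^6)$ inequalities.

## 7 Conclusion

On forests, every Boolean quadric facet other than the linearization and triangle inequalities remains a facet of the quadratic linear ordering polytope. On arbitrary supports, a clique inequality with offset $c$ remains a facet once it has $\max\{8-|c|,4+|c|\}$ disjoint arcs, and this threshold is exact. The remaining cases can be decided in polynomial time for each fixed offset, while the general recognition problem is NP-complete.

Two questions are left open. One is an explicit list of the exceptional graphs for a fixed offset, in particular for $c=0$. The other is the optimal dependence on $W$ in Theorem 5.
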